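# A Random-Matching Proof of the One-Bit-Matching Theorem for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

The one-bit-matching theorem for independent component analysis (ICA) says that, when densities are truncated after the kurtosis and the model densities have no skewness, the sources are separated provided that the model and source kurtoses can be paired off by sign (Liu, Chiu, & Xu, 2004). This letter gives a short proof. Let every output choose a source, and every source choose an output, with the squared mixing coefficients as probabilities. The mutual choices form a matching, and the objective function is exactly its expected weight. The theorem follows from this identity without ordering the kurtoses and without Birkhoff's theorem, the rearrangement inequality, or convex programming. As a by-product, the same argument shows that separation remains exact for small nonzero model skewness, a case that Liu et al. examined by experiment.

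## 1 Introduction

In independent component analysis (ICA), one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown invertible $n\times n$ matrix and the sources $s_1,\dots,s_n$ are independent. The task is to find $\mathbf W$ such that

$$\mathbf y=\mathbf W\mathbf x=\mathbf R\mathbf s,\qquad \mathbf R=\mathbf W\mathbf A=(r_{ij}),\tag{1.1}$$

reproduces the sources (Comon, 1994). When sources and outputs have unit variance, this means that $\mathbf R$ is a signed permutation matrix.

The information-theoretic and likelihood approaches (Bell & Sejnowski, 1995; Cardoso, 1997) fix a model density $p_i$ for each output and minimize

$$D=-H(\mathbf y)-\sum_{i=1}^n\int q_i(y)\log p_i(y)\,dy,\tag{1.2}$$

where $H$ is the entropy and $q_i$ is the density of $y_i$. Xu, Cheung, and Amari (1998) conjectured that the models need to agree with the sources in only one bit each, the sign of the kurtosis.

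Liu, Chiu, and Xu (2004) stated the conjecture as a theorem for densities truncated after the kurtosis and models of zero skewness. They reduced equation 1.2 to a weighted sum of the $r_{ij}^4$, maximized that sum one row at a time in each of the $n!$ orders, and compared the results by exchanges. Ma, Liu, and Xu (2005) and Ma, Chen, and Amari (2006) went on to study local maxima. So did Xu (2007), through convex-concave programming on a polyhedral set, and Jin (2026) classified them for equal weights. The present letter, like the theorem of Liu et al., concerns global maxima.

The closest earlier result is due to Zarzoso, Comon, and Phlypo (2010). They proved that a linear combination of output kurtoses is a contrast when its weights have the signs of the source kurtoses, and that distinct weights sort the outputs. Weighted contrasts had been considered before by Moreau and Thirion-Moreau (1999). The shortest earlier argument known to me, which as I recall is that of Zarzoso et al., runs as follows. One sorts the kurtoses, discards the negative terms, and bounds $r_{ij}^4$ by $r_{ij}^2$. One then writes the doubly stochastic matrix $(r_{ij}^2)$ as an average of permutation matrices by the theorem of Birkhoff (1946), in the manner of Hoffman and Wielandt (1953), applies the rearrangement inequality, and traces the cases of equality.

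The observation made here is that the passage from $r_{ij}^4$ to $r_{ij}^2$ makes the problem harder. Writing $(r_{ij}^2)$ as an average of permutations takes an existence theorem. Writing $(r_{ij}^4)$ as an average of partial matchings takes only the product rule for independent events, since $r_{ij}^4=r_{ij}^2\cdot r_{ij}^2$. Matching by mutual random choice is a familiar device in distributed computing (Métivier, Saheb, & Zemmari, 2003), but I know of no earlier use of it for ICA contrasts.

Section 2 derives the objective function and proves the theorem. Section 3, which is not needed for that proof, extends the argument to skewed models. Section 4 concludes.

## 2 A Short Proof of the One-Bit-Matching Theorem

Lemma 1 and theorem 1 are the reduction of Liu et al. (2004), proved again so that nothing is assumed from their article. The new argument is the proof of theorem 2.

Throughout, $\mathbf s$ and $\mathbf y$ have zero mean and identity covariance, and the sources have finite entropies and fourth moments. Skewness and kurtosis, that is, the third and fourth cumulants, are written $\gamma$ and $\nu$. The superscripts $s$, $y$, and $m$ refer to source, output, and model.

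**Lemma 1.** *The matrix $\mathbf R$ is orthogonal, $H(\mathbf y)=H(\mathbf s)$, and*

$$\gamma_i^y=\sum_j r_{ij}^3\gamma_j^s,\qquad \nu_i^y=\sum_j r_{ij}^4\nu_j^s.\tag{2.1}$$

**Proof.** We have $\mathbf I=E(\mathbf y\mathbf y^T)=\mathbf R\mathbf R^T$, and so $H(\mathbf y)=H(\mathbf s)+\log|\det\mathbf R|=H(\mathbf s)$. Equation 2.1 holds because the $d$th cumulant is homogeneous of degree $d$ and additive over independent summands. ∎

It remains to maximize $\sum_i\int q_i\log p_i$ over orthogonal matrices. Let $g$ be the standard gaussian density, and let $H_3=y^3-3y$ and $H_4=y^4-6y^2+3$ be the Hermite polynomials. As in Liu et al., considering only skewness and kurtosis means replacing $q_i$ and $p_i$ by their truncated Gram-Charlier expansions. The criterion is then

$$\hat D(\mathbf R)=\sum_i\int g\left(1+\frac{\gamma_i^y}{6}H_3+\frac{\nu_i^y}{24}H_4\right)(\log g+L_i)\,dy,\tag{2.2}$$

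where

$$L_i=\log\left(1+\frac{\gamma_i^m}{6}H_3+\frac{\nu_i^m}{24}H_4\right).\tag{2.3}$$

A convention is needed here, since the polynomial in equation 2.3 need not be positive; for $\nu_i^m<0$ it is negative in the tails. We set $L_i=0$ wherever the logarithm is undefined. (A negative constant would serve equally well.) The integrals converge, because $L_i$ has at worst logarithmic growth and finitely many logarithmic singularities. Define

$$h_i=\frac16\int gH_3L_i\,dy,\qquad k_i=\frac1{24}\int gH_4L_i\,dy.\tag{2.4}$$

**Theorem 1.** *If the model skewnesses vanish, then $\hat D(\mathbf R)$ differs by a constant from*

$$J(\mathbf R)=\sum_{i,j}k_i\nu_j^s\,r_{ij}^4,\tag{2.5}$$

*and $k_i$ has the sign of $\nu_i^m$.*

**Proof.** Under the weight $g$, both $H_3$ and $H_4$ are orthogonal to the quadratic polynomial $\log g$. Equations 2.1 and 2.2 therefore give, for any model skewness,

$$\hat D(\mathbf R)=C+\sum_{i,j}\left(h_i\gamma_j^s\,r_{ij}^3+k_i\nu_j^s\,r_{ij}^4\right),\tag{2.6}$$

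with $C$ independent of $\mathbf R$. If $\gamma_i^m=0$, then $L_i$ is even and $h_i=0$. If also $\nu_i^m=0$, then $k_i=0$. Otherwise, with $t=\nu_i^mH_4/24$,

$$\nu_i^mk_i=\int_{t>-1}g\;t\log(1+t)\,dy>0,$$

since $t$ and $\log(1+t)$ have the same sign. ∎

The *one-bit-matching condition* is that the $\nu_i^m$ and the $\nu_j^s$ can be put in a one-to-one correspondence that preserves sign. We allow one source, and hence one model, to have zero kurtosis. Two cannot be allowed, since rotating two such sources into each other leaves $J$ unchanged.

**Theorem 2.** *If the model skewnesses vanish and the one-bit-matching condition holds, then $J$, and hence $\hat D$, attains its maximum over orthogonal matrices only at signed permutation matrices. Thus every maximizer separates all the sources.*

**Proof.** Give the pair $(i,j)$, consisting of row $i$ and column $j$, the weight $k_i\nu_j^s$. Call the pair *like* if $k_i$ and $\nu_j^s$ have the same sign ($+$, $-$, or $0$). A *matching* $M$ is a set of pairs that uses no row or column twice, and $w(M)$ is its total weight. Let $w^*$ be the largest weight of a permutation, that is, of a matching with $n$ pairs. This is the value of $J$ at some permutation matrix.

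Take any matching and delete its unlike pairs. By the one-bit-matching condition and theorem 1, equally many rows and columns of each sign are now free, so we can complete a permutation by adding like pairs. Deleted pairs have weight at most zero. Added pairs have weight at least zero, and positive weight when $k_i\ne0$. Hence every matching $M$ satisfies

$$w(M)\le w^*,\quad\text{strictly if $M$ misses a row with }k_i\neq0.\tag{2.7}$$

Now let $\mathbf R$ be orthogonal, so that the $r_{ij}^2$ sum to one along each row and each column. Let each row $i$ choose one column, taking $j$ with probability $r_{ij}^2$. Let each column $j$ choose one row, taking $i$ with probability $r_{ij}^2$. Make all the choices independently. The pairs that choose each other form a matching $M$, which contains $(i,j)$ with probability $r_{ij}^4$. Therefore

$$J(\mathbf R)=E\,w(M)\le w^*.\tag{2.8}$$

At a maximizer equality holds. By equation 2.7, each row with $k_i\ne0$ is then matched with probability one, which says that $\sum_jr_{ij}^4=1$. Since also $\sum_jr_{ij}^2=1$, such a row has one entry $\pm1$ and zeros elsewhere. At most one row remains, and orthogonality forces it to have the same form. ∎

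Liu et al. also identify the best permutation in the course of their proof. Their exchange step gives this at once.

**Corollary 1.** *In theorem 2, the maximizers are exactly the signed permutation matrices whose permutation $\pi$ satisfies*

$$(k_i-k_l)\left(\nu^s_{\pi(i)}-\nu^s_{\pi(l)}\right)\ge0\quad\text{for all }i,l.\tag{2.9}$$

**Proof.** Exchanging $\pi(i)$ and $\pi(l)$ subtracts the left side of equation 2.9 from the weight, so the condition is necessary. Every $\pi$ that satisfies it pairs the two lists in sorted order, so all such $\pi$ have the same weight, which must be $w^*$. ∎

**Remark 1.** The sign correspondence is used only to complete the permutation, and it cannot be dropped. For $k=(1,1)$, $\nu^s=(1,-2)$, and a rotation through $\theta$, we get $J=-(\cos^4\theta+\sin^4\theta)$. The maximum is $-1/2$, at $\theta=\pi/4$, where the sources are fully mixed. Maximizing one row at a time gives only $-1$, in either order. So the row-by-row reduction in equation 2.16 of Liu et al. does not follow from the orthogonality constraints alone and needs a further argument. The proof above has no such step.

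**Remark 2.** The proof of theorem 2 uses only the signs of the weights. It never compares their sizes or uses their product form, on which arguments by rearrangement or summation by parts depend. The next section takes advantage of this.

## 3 A Theoretical Study of the Case with Nonvanishing Model Skewness

With skewed models, the cubic terms in equation 2.6 remain. In two-source experiments, Liu et al. (2004) found that separation survives when the model skewness is small. For the truncated criterion, this can be proved for any number of sources.

### 3.1 On an Explicit Condition for Separation

Put

$$\delta=\min_{i,j}|k_i\nu_j^s|,\qquad \Delta(\mathbf R)=n-\sum_{i,j}r_{ij}^4=\sum_{i,j}r_{ij}^2(1-r_{ij}^2).\tag{3.1}$$

For orthogonal $\mathbf R$, the quantity $\Delta(\mathbf R)$ is nonnegative and vanishes exactly at the signed permutation matrices.

**Theorem 3.** *Suppose that the $k_i$ and the $\nu_j^s$ are nonzero and can be paired off by sign, and that $|h_i\gamma_j^s|\le\delta$ for all $i,j$. Then every orthogonal $\mathbf R$ satisfies*

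$$\hat D(\mathbf R)\le\max\hat D-\frac\delta2\,\Delta(\mathbf R).\tag{3.2}$$

*In particular, every maximizer is a signed permutation matrix.*

**Proof.** Use the weights $c_{ij}=k_i\nu_j^s+|h_i\gamma_j^s|$, and define $w$ and $w^*$ from them. Unlike pairs have weight at most zero, and like pairs have weight at least $\delta$. Turning a matching $M$ into a permutation as before adds at least $n-|M|$ like pairs, so $w(M)\le w^*-\delta(n-|M|)$. Averaging over the random matching gives

$$\sum_{i,j}c_{ij}r_{ij}^4\le w^*-\delta\,\Delta(\mathbf R).$$

Since $|r|^3\le\frac12(r^2+r^4)=r^4+\frac12r^2(1-r^2)$, equation 2.6 yields

$$\hat D(\mathbf R)-C\le\sum_{i,j}c_{ij}r_{ij}^4+\frac\delta2\Delta(\mathbf R)\le w^*-\frac\delta2\Delta(\mathbf R).$$

Finally, take a permutation $\pi$ of weight $w^*$, and choose $r_{i\pi(i)}=\pm1$ so that $h_i\gamma^s_{\pi(i)}r_{i\pi(i)}\ge0$. At this matrix $\hat D=C+w^*$, which is therefore the maximum. ∎

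### 3.2 On Small Model Skewness

The hypotheses of theorem 3 concern the integrals $h_i$ and $k_i$. Continuity transfers them to the model parameters.

**Corollary 2.** *Fix the sources and the model kurtoses, with all kurtoses nonzero and the one-bit-matching condition satisfied. If the model skewnesses are sufficiently small, every maximizer of $\hat D$ is a signed permutation matrix.*

**Proof.** At zero model skewness, theorem 1 and its proof give the required signs, $\delta>0$, and $h_i=0$. By theorem 3, it suffices to show that $h_i$ and $k_i$ are continuous at $\gamma_i^m=0$.

For $|\gamma_i^m|\le1$, the quartic in equation 2.3 has a fixed leading coefficient and bounded complex roots $z_1,\dots,z_4$. The estimate

$$|L_i(y)|\le\bigl|\log|\nu_i^m/24|\bigr|+\sum_{a=1}^4\bigl|\log|y-z_a|\bigr|$$

shows that $L_i$ stays bounded in $L^2(g\,dy)$. As $\gamma_i^m\to0$, it converges almost everywhere to its value at $\gamma_i^m=0$. A bounded sequence in $L^2$ that converges almost everywhere converges weakly to the same limit, so the integrals in equation 2.4 converge. ∎

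## 4 Conclusions

The objective function of the one-bit-matching theorem is the expected weight of a matching formed by mutual random choice. When the kurtosis signs match, every matching can be turned into a permutation without loss of weight, and the theorem follows by averaging. The same two facts give exact separation for small model skewness. As in Liu et al. (2004), these results concern the global maxima of the truncated criterion, and no claim is made about the untruncated cost in equation 1.2.
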